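# Which Fourier modes detect a Navier–Stokes flow with uncertain Kolmogorov forcing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers the Navier–Stokes equations on a rectangular torus in $\mathbb R^2$, driven by a Kolmogorov force of wave number $d$. The complex amplitude of the force is unknown, bounded, of arbitrary size, and rough in time. Roughness holds on an open dense subset of $L^\infty$. The output consists of finitely many Fourier coefficients, including the forced one. We find all *detecting* outputs, those for which two flows with the same rough input and the same output must approach each other. For $d=1$ the answer is a greatest common divisor condition, independent of the viscosity, and the convergence is exponential. For $d\ge2$ no finite output is detecting, because a suitable large input sustains a non-laminar flow on an arbitrarily narrow torus. Still, for every $d$, the forced coefficient and one further non-vanishing coefficient determine the subsequent flow up to a translation, provided their wave vectors are neither parallel nor of equal length.

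## 1. Introduction

Data assimilation reconstructs the state of a system from a model and partial measurements. In the deterministic setting the initial state and the input are known only to lie in a bounded set. No estimator can then distinguish admissible trajectories with equal outputs, so estimation is possible only if such trajectories approach each other.

For the two-dimensional Navier–Stokes (NS) equations, Foias and Prodi [2] showed that sufficiently many low Fourier modes have this property. On the torus, a number proportional to the Grashof number is enough [3]. Convergent algorithms [4, 5], observers with uncertain inputs [6] and reconstructions of unknown forces [7] likewise use a resolution that grows as the viscosity decreases. For a class of autonomous parabolic equations with finitely many equilibria, one generic nonlinear functional is determining [8], but this gives no information on prescribed Fourier modes.

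Computations suggest that few modes are needed. Frank, Tchrakian and Zhuk [1] reconstruct a flow driven by an unknown Kolmogorov force from 81 of 1681 modes, although their matrix inequality for detectability fails. For Kolmogorov flow with drag, Inubushi and Caulfield [9] find that the required resolution is close to the forcing scale.

In this paper we ask: *which finite sets of Fourier modes detect a flow driven by an uncertain Kolmogorov force, however large the force is?* We answer this for bounded complex amplitudes that are rough in time (see Section 2), assuming that the forced mode $(0,d)$ is observed.

- One further non-vanishing mode $k$, with $k_1\ne0$ and $|k|\ne d$, determines the subsequent flow up to a translation (Theorem 4.2). This also holds for generic smooth amplitudes (Corollary 4.3).
- For $d=1$ the detecting sets are characterized by an arithmetic condition (Theorem 4.6). On a torus of aspect ratio $L>2$, the least number of additional modes lies between $\log_2L$ and $C\log^3L$.
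- For $d\ge2$ there is no finite detecting set. Some bounded input sustains a non-laminar flow even on a torus so narrow that the laminar flow is linearly stable for every input (Theorem 4.5).

The positive and the negative results rest on one observation. The forced mode acts on the other modes through two weighted shifts, and limits of their commutators isolate individual modes up to reflections. Applied to the output, this splits the convective term into its triads. Applied to the input, it lets us run the triads one at a time.

As far as we know, this classification is new. The use of Lie derivatives and generic inputs in observability goes back to [12, 13]. Separating the coefficients of an identity by the irregularity of the input is an idea from the theory of degenerate noise [14], and our roughness is a variant of the observability condition of [15]. Large fast controls are used as in [16], and repeated projection as in the quantum Zeno effect [17]. The saturation arguments of [14–16] need forced modes that interact and generate new directions, whereas a Kolmogorov force does not interact with itself. We also use the energy–enstrophy argument behind Marchioro's stability theorem [10]. The modes which matter for $d=1$ are the unstable long waves of Meshalkin and Sinai [11]. A related distinction between the lowest Fourier shell and the others, for uniqueness of invariant measures, appears in [18].

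## 2. Mathematical preliminaries

**Notation.** Fix $\nu>0$, $\alpha>0$ and an integer $d\ge1$. The torus has periods $2\pi/\alpha$ and $2\pi$, so the modes $k$ lie in $\mathbb L=\alpha\mathbb Z\times\mathbb Z$. Set $e_k=e^{ik\cdot x}$. States $\omega=\sum\omega_ke_k$ are real with zero mean, and $\|\omega\|^2=\sum|\omega_k|^2$. Define
$$\kappa=(0,d),\qquad \rho_k=1-d^2/|k|^2,\qquad \sigma k=(-k_1,k_2),\qquad O(k)=\{\pm k,\pm\sigma k\}.$$
A mode is *zonal* if $k_1=0$, and *high* if $k_1\ne0$ and $|k_2|\ge d$. A function of the mode is identified with a diagonal operator. For an operator $M$ we set $\bar Mw=\overline{M\bar w}$, and call $M$ real if $\bar M=M$.

**The model.** For a bounded complex input $f$, the vorticity solves
$$\partial_t\omega=\nu\Delta\omega+B(\omega)+f(t)e_\kappa+\overline{f(t)}e_{-\kappa},\qquad B(\omega)=-\nabla^\perp\Delta^{-1}\omega\cdot\nabla\omega. \tag{2.1}$$
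In Fourier coordinates,
$$B_k(\omega)=\tfrac12\sum_{p+q=k}T(p,q)\omega_p\omega_q,\qquad T(p,q)=(p_1q_2-p_2q_1)(|q|^{-2}-|p|^{-2}).$$
For fixed $k$ these coefficients are bounded.

Let $\Pi$ remove the modes $\pm\kappa$, and put $z=\omega_\kappa$, $w=\Pi\omega$. Then (2.1) is equivalent to
$$f=\dot z+\nu d^2z-B_\kappa(w), \tag{2.2}$$
$$\dot w=\nu\Delta w+\Pi B(w)+zL_+w+\bar zL_-w,\qquad L_\pm e_q=\pm\frac{q_1}{d}\rho_q\,e_{q\pm\kappa}. \tag{2.3}$$
The operator $zL_++\bar zL_-$ is real, and it is skew for the form $Q(w)=\sum\rho_k|w_k|^2$. Since $B$ conserves energy and enstrophy,
$$\dot Q=-2\nu\sum|k|^2\rho_k|w_k|^2. \tag{2.4}$$

**Standard facts.** The usual two-dimensional theory [19] applies to (2.1). It also applies to (2.3) with a prescribed bounded $z$, since the extra term is transport by a smooth shear plus a smoothing operator. Solutions are global and unique. For $t>0$, and up to $t=0$ for smooth data, they are locally Lipschitz in time with values in every $H^s$. Solutions of (2.1) are bounded in terms of $\|\omega(0)\|$ and $\|f\|_\infty$. Parabolic compactness gives:

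**(S)** If the initial states converge weakly and the inputs ($f$, respectively $z$) converge weakly-$*$ in $L^\infty$, then the solutions converge in norm at every $t>0$.

If $w$ solves (2.3) and a smooth $v$ solves it up to a residual $g$, the skew-symmetry of transport gives, as in [1],
$$\tfrac{d}{dt}\|w-v\|\le C(|z|+\|\nabla v\|_\infty)\|w-v\|+\|g\|. \tag{2.5}$$

**Rough inputs.** Call $f$ *rough* if, on every interval and for all Lipschitz functions $g_\pm$, the function $g_+f+g_-\bar f$ agrees a.e. with a Lipschitz function only when $g_+=g_-=0$. Adding a locally Lipschitz function preserves roughness.

Rough inputs contain an open dense subset of $L^\infty$. Indeed, consider those $f$ whose essential range on every interval contains the vertices of a triangle with area bounded below, uniformly in the interval. This set is open. Its elements are rough: shrinking the interval to a point $t$ shows that $\zeta\mapsto g_+(t)\zeta+g_-(t)\bar\zeta$ is constant on three non-collinear points, hence zero.

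For density, round a given input to the grid $2\varepsilon\mathbb Z[i]$. Then add $\varepsilon$ times a $\{0,1,i\}$-valued function which takes each value with positive measure in every interval. By parity, this gives triangles of area at least $\varepsilon^2/2$.

**Commutators of the shifts.** Label the edge between non-zonal modes $q$ and $q+\kappa$ by its midpoint $m=q+\kappa/2$. For a function $g$ on edges, set $L^ge_q=g(q+\kappa/2)L_+e_q$. All operators below vanish on zonal modes. Define
$$\delta g(x)=g(x+\kappa/2)-g(x-\kappa/2),\qquad a(m)=\frac{m_1^2}{d^2}\rho_{m-\kappa/2}\,\rho_{m+\kappa/2},\qquad \beta=\delta^2a.$$
For a diagonal operator $h$, direct computation gives
$$[h,L^g]=L^{g\,\delta h},\qquad [L^g,L_-]=\delta(ag). \tag{2.6}$$
Hence $L^{\varphi(\beta)}$ lies in the Lie algebra generated by $L_\pm$ for every polynomial $\varphi$.

The functions $a$ and $\beta$ are rational and even in each coordinate. We have $\beta(m)=O(|m|^{-2})$ and, for fixed $m_1$,
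$$\beta(m)=-12d^2m_1^2m_2^{-4}+O(m_2^{-6}). \tag{2.7}$$
Thus every value $b\ne0$ of $\beta$ is isolated and attained finitely often, so $\mathbf 1_{\{\beta=b\}}$ is a uniform limit of polynomials in $\beta$. Let $\mathfrak g$ be the complex Lie algebra generated by $L_\pm$ and by the operators $L^g$ with $g=\mathbf 1_{\{\beta=b\}}$, $b\ne0$. For high $p$, set
$$n_p=\mathbf 1_{\{p,\sigma p\}}-\mathbf 1_{\{-p,-\sigma p\}}.$$

**Lemma 2.1.** *Let $p_1\ne0$, $p_2\ge0$, and let $E_p=L^g$ with $g=\mathbf 1_{O(p+\kappa/2)}$. Then $E_p\in\mathfrak g$. If $p_2\ge d$, then also $n_p-n_{p+\kappa}\in\mathfrak g$.*

*Proof.* Put $m=p+\kappa/2$. Suppose first that $m_2$ is so large that, on $[m_2-d,\infty)$, the functions $a(m_1,\cdot)$ and $\beta(m_1,\cdot)$ do not vanish and the latter is strictly monotone. The sets $C_j=\{\beta=\beta(m+j\kappa)\}$, $j\ge0$, are then finite and disjoint. Given $N$, define
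$$g_N=\mathbf 1_{C_N},\qquad g_j=\mathbf 1_{C_j}\,\delta^2(ag_{j+1})\quad(0\le j<N).$$
By (2.6), $L^{g_0}\in\mathfrak g$. The function $g_0$ is even in each coordinate, and $g_0(m)=\prod_{j=1}^Na(m+j\kappa)\ne0$.

If $g_0(m')\ne0$, a path from $m'$ with steps $0,\pm\kappa$ visits $C_0,\dots,C_N$ in order. By disjointness it has the form $m'+js\kappa$ with a fixed sign $s$. If $\beta(m'+js\kappa)=\beta(m+j\kappa)$ held for all $j\ge0$, comparing the terms $j^{-4}$ and $j^{-5}$ in (2.7) would give $m'\in O(m)$. Since $C_0$ is finite, $g_0$ is a non-zero multiple of $\mathbf 1_{O(m)}$ for large $N$.

The remaining $p$ follow by downward induction, because
$$[[E_{p+\kappa},L_-],L_+]=a(m+\kappa)\,(E_p-2E_{p+\kappa}+E_{p+2\kappa}),\qquad a(m+\kappa)>0.$$
Finally, for $p_2\ge d$ we have $[E_p,L_-]=a(m)(n_p-n_{p+\kappa})$ with $a(m)>0$. ∎

## 3. Problem statement

Let $K$ be a finite set of modes containing $\kappa$. The output of (2.1) is
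$$H\omega(t)=(\omega_k(t))_{k\in K}.$$
The initial state and the input are uncertain elements of
$$\mathcal E_R=\{(\omega(0),f):\ \|\omega(0)\|\le R,\ \|f\|_\infty\le R\},$$
where $R$ may be arbitrarily large. As the estimate at time $t$ one may take $\omega'(t)$, for any solution $\omega'$ with data in $\mathcal E_R$ that reproduces the output on $[0,t]$.

We call $K$ *detecting* if any two solutions with the same bounded rough input and the same output on $[0,\infty)$ satisfy $\|\omega(t)-\omega'(t)\|\to0$. If $K$ is not detecting, no estimator converges for all such solutions, even if it knows the input.

**Our goal** is to find all detecting sets, and to bound the estimation error for them when the input is unknown.

## 4. Main results

We first describe the pairs of flows with equal outputs. We then construct persistent flows that a given output cannot distinguish from their translates. Together these results give the criterion.

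### 4.1. Flows with equal outputs

Let $\omega,\omega'$ solve (2.1) on an open interval $I$ with bounded inputs $f,f'$. Assume that $f$ is rough and $H\omega=H\omega'$ on $I$. Then $w$ and $w'$ solve (2.3) with the same $z$.

A *polynomial* is a possibly infinite sum of monomials of bounded degree in the variables $w_k,w'_k$, with coefficients growing at most polynomially in the modes. It converges absolutely on smooth states. Let $D_M$ denote differentiation along $(Mw,Mw')$, and $D_0$ differentiation along the field $\nu\Delta+\Pi B$ in both arguments. For high $p$, the *$p$-degree* of a monomial is the sum of $n_p$ over the modes of its factors.

**Lemma 4.1.** *If a polynomial $\Phi$ vanishes along $(w,w')$ on an interval, then so do $D_0\Phi$, $D_{L_\pm}\Phi$, and the part of $\Phi$ of any given $p$-degree.*

*Proof.* By (2.3), every polynomial has a locally Lipschitz time derivative along $(w,w')$. On the interval,
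$$0=\dot\Phi=D_0\Phi+zD_{L_+}\Phi+\bar zD_{L_-}\Phi. \tag{4.1}$$
Differentiating and using (2.2), we see that $fD_{L_+}\Phi+\bar fD_{L_-}\Phi$ agrees a.e. with a locally Lipschitz function. Roughness gives $D_{L_\pm}\Phi=0$, and then $D_0\Phi=0$.

The property that $D_M$ preserves vanishing on this interval passes to linear combinations and commutators. By dominated convergence, it also passes to entrywise limits of weighted shifts or diagonal operators with a common polynomial bound. So it holds on $\mathfrak g$. By Lemma 2.1 it holds for $n_p=\lim_N(n_p-n_{p+N\kappa})$ when $p_2\ge d$, and hence for $n_{-p}=-n_p$.

The operator $D_{n_p}$ multiplies each monomial by its $p$-degree. Only finitely many degrees occur in $\Phi$, so a polynomial in $D_{n_p}$ extracts each part. ∎

**Theorem 4.2 (Uniqueness up to translation).** *Under the above assumptions, let $t_0\in I$, and let $\Lambda$ be the group generated by $\kappa$ and $\{k:\omega_k(t_0)\ne0\}$. Suppose that*

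1. *$\omega_p(t_0)\ne0$ for some non-zonal $p$ with $|p|\ne d$;*
2. *$K\cap\Lambda$ contains a non-zonal mode.*

*Then there is $x_0\in\mathbb R^2$ such that $\omega'(x,t)=\omega(x+x_0,t)$ for all $t\ge t_0$ in $I$. Moreover, $e^{ik\cdot x_0}=1$ for $k=\kappa$ and for every non-zonal $k\in K\cap\Lambda$. If these modes generate $\Lambda$, then $\omega'=\omega$ for $t\ge t_0$.*

*Proof.* Let $G=\mathbb L/\mathbb Z\kappa$, and write $[k]$ for the class of $k$. A character $\chi$ of $G$ has the form $e^{ik\cdot x_0}$. Thus $w^\chi_k=\chi(k)w_k$ defines a translate of $w$, which also solves (2.3).

Let $\xi$ denote any of $w$, $w'$, $w-w^\chi$, $w'-w^\chi$, with $\chi$ of finite order. The functions $\xi_k$ and $w_kw'_l-w'_kw_l$ form a countable family, and the boundaries of their zero sets are nowhere dense. By Baire's theorem there is a dense set of times $t$ such that each of these functions which vanishes at $t$ vanishes near $t$.

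Fix such a $t<t_0$, so close to $t_0$ that assumption 1 holds at $t$ and the corresponding group $\Lambda(t)$ contains $\Lambda$. By forward uniqueness for (2.3), it suffices to prove the assertion at $t$. All coefficients below are evaluated at $t$.

*Step 1: propagation.* Let $k$ be non-zonal and $\xi_k=0$. Lemma 4.1 gives $\rho_{k\pm\kappa}\xi_{k\pm\kappa}=0$. The high modes of $[k]$ form an upper and a lower *ray*, and on each ray $\xi$ vanishes everywhere or nowhere.

Two points of $[k]$ on the circle $|q|=d$ must be neighbours. Hence one of the half-lines $\{k\pm j\kappa:j\ge1\}$ misses this circle. It follows that:

- if $\xi_k=0$, then $\xi$ vanishes on a ray of $[k]$;
- if $\xi_k\ne0$ and $|k|\ne d$, then $\xi$ is non-zero on a ray of $[k]$.

*Step 2: triads.* Call $(p,q)$ *good* if $p,q,p+q$ are high, $|p_2|\ne|q_2|$ and $T(p,q)\ne0$. If $q$ is high and $p$ tends to infinity along a ray with $p_1+q_1\ne0$, the pair is eventually good. For a good pair and $k=p+q$, we claim:

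(i) if $w_k=0$, then $w_pw_q=0$, and likewise for $w'$;

(ii) if $w_k=w'_k$, then $w_pw_q=w'_pw'_q$;

(iii) if $l\ne k$ lies on the ray of $k$, $|l_2|\notin\{|p_2|,|q_2|\}$ and $w_kw'_l=w'_kw_l$, then $w_pw_qw'_l=w'_pw'_qw_l$.

A monomial of $B_k$ with $p$-degree and $q$-degree one has modes $(\pm p_1,p_2)$ and $(\pm q_1,q_2)$. Since $p_1,q_1,k_1\ne0$, both signs are positive. So this part of $B_k(w)$ is $T(p,q)w_pw_q$. Applying $D_0$ and extracting this part by Lemma 4.1 proves (i) and (ii).

In case (iii), applying $D_0$ shows that near $t$
$$B_k(w)w'_l-B_k(w')w_l+w_kB_l(w')-w'_kB_l(w)=0.$$
Extract the part of degree one for each of $p,q,l$. Its three factors have second coordinates $p_2,q_2,l_2$, all different from $k_2$. So the last two terms contribute nothing, and the first two give (iii).

*Step 3: the high spectrum comes from a group.* Let $\mathcal A$ be the set of non-zonal classes on whose upper ray $w$ is non-zero. It is non-empty by assumption 1, Step 1 and $w_{-q}=\bar w_q$. By (i), if $c,c'\in\mathcal A$, then $c\pm c'\in\mathcal A$ whenever that class is non-zonal. In particular $-c=c-2c$ and all non-zero multiples of $c$ belong to $\mathcal A$.

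Let $\Gamma$ be the subgroup of $G$ generated by $\mathcal A$. Every non-zonal sum of elements of $\mathcal A$ lies in $\mathcal A$: start from a large multiple of one element, add the summands one at a time, and subtract that multiple. Hence, for high $p$,
$$w_p\ne0\iff[p]\in\Gamma.$$

*Step 4: high modes determine the others.* Let $v$ be $w$ or $w'$, let $\chi$ have finite order, and suppose $v_p=w^\chi_p$ for all high $p$. We show that $v=w^\chi$.

By Step 1 they agree on all modes $k$ with $|k_1|>d$. Given $q\ne0,\pm\kappa$ with $|q_1|\le d$, choose a high $p$ with $[p]\in\Gamma$, $|p_1|>2d$ and $T(p,q)\ne0$. For $k=p+q$, Lemma 4.1 gives $B_k(v)-B_k(w^\chi)=0$ near $t$.

The part of $p$-degree one involves only the pair $(p,q)$ and possibly $(\sigma p,k-\sigma p)$. Both modes of the second pair have first coordinate larger than $d$ in modulus, so its contribution vanishes. Thus $v_pv_q=w^\chi_pw^\chi_q$. Since $v_p=w_p^\chi\ne0$, we get $v_q=w^\chi_q$.

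Apply this with $v=w$ and all characters of the finite group $G/\Gamma$. It follows that $w_q=0$ for $[q]\notin\Gamma$, so $\Gamma=\Lambda(t)/\mathbb Z\kappa$.

*Step 5: the ratio $w'/w$ is a character.* Take a non-zonal $k\in K\cap\Lambda(t)$. By Steps 1, 3 and 4, $w=w'\ne0$ on a ray $\mathcal R$ of $[k]$. Hence Step 3 applies to $w'$ and gives a group $\Gamma'$ containing $[k]$.

Let $q$ be high with $q_1\ne k_1$. For all $p$ with $p+q$ far enough along $\mathcal R$, (ii) gives
$$w_pw_q=w'_pw'_q. \tag{4.2}$$
The left side is non-zero exactly when $[q]\in\Gamma$, and the right side exactly when $[q]\in\Gamma'$. Replacing $q$ by $-q$ covers the case $q_1=k_1$, so $\Gamma'=\Gamma$.

Set $\chi(q)=w'_q/w_q$ for high $q$ with $[q]\in\Gamma$. Then $\chi(-q)=\overline{\chi(q)}$. Two high modes of one class can be used in (4.2) with the same $p$, so $\chi$ depends only on the class. By (iii),
$$\chi(c+c')=\chi(c)\chi(c')\qquad\text{whenever } c,c',c+c'\in\mathcal A.$$
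Consequently, for $c\in\Gamma$, the quotient $\chi(c+b)/\chi(b)$ is the same for all $b\in\mathcal A$ with large positive first coordinate. This quotient extends $\chi$ to a homomorphism on $\Gamma$, and $|\chi|=1$ by the conjugation rule.

Extend $\chi$ to a character of $G$. By Step 1 it equals one on every non-zonal mode of $K\cap\Lambda(t)$. It has finite order because $G/\langle[k]\rangle$ is finite. Step 4 now gives $w'=w^\chi$. ∎

**Corollary 4.3 (Smooth inputs).** *For fixed $\nu,\alpha,d$ there is a residual subset of $C_b^\infty[0,\infty)$ such that Theorem 4.2 holds, without the roughness assumption, whenever one of the two inputs belongs to it.*

*Proof.* The theorem holds if one input $f$ is in $W^{j,\infty}$ and $f^{(j)}$ is rough. Indeed, then $z\in W^{j+1,\infty}_{\rm loc}$ and polynomials are in $W^{j+2,\infty}_{\rm loc}$, so Lemma 4.1 follows by differentiating (4.1) $j+1$ times.

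Fix $K$, an integer $n$, rationals $0\le s<t_0<t_1$, and a finite set $P$ of modes. Require that $P$ contain a mode as in assumption 1, and that $\Lambda=\langle P,\kappa\rangle$ satisfy assumption 2. Consider pairs of solutions on $[s,t_1]$ such that:

- the outputs agree, and the states and inputs are bounded by $n$;
- $|\omega_p(t_0)|\ge1/n$ for $p\in P$;
- $\omega'(t_1)$ is at distance at least $1/n$ from every translate of $\omega(t_1)$ allowed by the theorem for this $\Lambda$.

By (S), the inputs occurring in such pairs form a closed set $\mathcal F\subset L^\infty$. Every failure of the theorem places both inputs in one of these countably many sets.

Given a smooth input and $j$, perturb it slightly in $C^j$ so that its derivative of order $j+1$ is rough on $[s,t_1]$. The result lies outside $\mathcal F$, and so do its close mollifications. Thus each $\mathcal F$ is nowhere dense in $C_b^\infty$. ∎

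### 4.2. Flows that do not become laminar

Now regard $z$ as a control in (2.3), and let $S^t$ be the flow for $z=0$. Write $w\rightsquigarrow v$ if $v$ lies in the closure of the states reached from $w$ at positive times with piecewise constant controls.

This relation is transitive, by continuity. It also survives weak limits $v_n\rightharpoonup v$, since $S^hv_n\to S^hv$ by (S) and $S^hv\to v$ as $h\to0$.

Let $F$ be a finite, possibly empty, union of sets $O(p)$ with $p_1\ne0$ and $p_2>d$. Let $P_F$ retain the zonal modes other than $\pm\kappa$, the non-zonal modes with $|k|\le d$, and the modes in $F$. Let $\Theta$ multiply $w_q$ by $i\operatorname{sgn}q_2$ for $q\in F$ and fix the other coefficients. Denote by $\phi_F^t$ the flow, on the range of $P_F$, of
$$\dot v=\nu\Delta v+\tfrac12P_F\big(B(v)+\Theta^{-1}B(\Theta v)\big). \tag{4.3}$$
This is a finite system of ODEs with non-increasing norm, together with the heat equation for the remaining zonal modes.

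**Lemma 4.4.** *Assume $d=1$ or $\alpha>d$. Then $w\rightsquigarrow v$ in each of the following cases.*

*(a) For some $p$ with $p_1\ne0$ and $p_2>0$, the state $v$ is obtained by exchanging, with suitable signs, the numbers $\sqrt{\rho_k}\,w_k$ on $O(p)$ with those on $O(p+\kappa)$.*

*(b) For some $p=(p_1,0)$ with $0<|p|<d$, the state $w$ vanishes on $O(p+\kappa)$, and $v$ is obtained by multiplying $w_{\pm p}$ by any number $\ge1$.*

*(c) $v=\phi_F^tP_Fw$ with $t\ge0$.*

*Proof.* Let $M=\zeta L_++\bar\zeta L_-$, let $w$ be smooth, and apply $z=\zeta/h$ on $[0,h]$. Comparing the solution with $e^{tM/h}w$ by (2.5) gives an error $O(h)$. So $w\rightsquigarrow e^Mw$. For general $w$, first replace $w$ by $S^\varepsilon w$ and let $\varepsilon\to0$.

Consider real, $Q$-skew operators $M$ that act boundedly on each slice $|k_1|=\text{const}$. Let $\mathfrak r$ consist of those for which $w\rightsquigarrow e^{sM}w$ for all $w$ and all real $s$. On the slices $|k_1|>d$, the form $Q$ is uniformly equivalent to $\|\cdot\|^2$, and there are only finitely many other slices. Hence, for products of such exponentials, norm convergence on each slice implies strong convergence.

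The Lie product formulas now show that $\mathfrak r$ is a real Lie algebra, closed under slicewise norm limits. Therefore $\mathfrak g\subset\mathfrak r+i\mathfrak r$, and $M+\bar M\in\mathfrak r$ for every $M\in\mathfrak g$.

The operator $E_p+\bar E_p$ is $L_++L_-$ restricted to the edges $O(p+\kappa/2)$. For $p_2>0$ these four edges are disjoint, and $\rho>0$ at their ends by our assumption. On each edge the operator rotates the two variables $\sqrt{\rho_k}\,w_k$ with angular speed $\pm\sqrt{a(p+\kappa/2)}$. A quarter turn gives (a).

Conjugating this exchange by a product of others exchanges $O(p)$ with $O(p+N\kappa)$ and fixes all other modes. The weak limit as $N\to\infty$ *deletes* the coefficients on $O(p)$.

Let now $p_2=0$, and let $w$ vanish on $O(p+\kappa)$. Along the flow of $E_p+\bar E_p$,
$$\ddot w_p=-2a(p+\kappa/2)\,w_p,\qquad \dot w_p(0)=0.$$
So $w_p$ is multiplied by a hyperbolic cosine if $|p|<d$, and by a cosine if $|p|>d$. Deleting $O(p+\kappa)$ afterwards proves (b). It also shows that $O(p)$ can be deleted, together with $O(p+\kappa)$, when $|p|>d$. Successive deletions give $w\rightsquigarrow P_Fw$.

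For $p_2\ge d$ we have $i(n_p-n_{p+N\kappa})\in\mathfrak r$. Letting $N\to\infty$ gives $w\rightsquigarrow\Theta^{\pm1}w$. Hence $w\rightsquigarrow\Psi_hw$, where
$$\Psi_h=\Theta^{-1}P_FS^{h/2}\Theta P_FS^{h/2}.$$
For a smooth solution $v(s)$ of (4.3) on $[0,t]$, Taylor's formula and (2.5) give
$$\|\Psi_hv(s)-v(s+h)\|\le Ch^2,\qquad \|\Psi_h\tilde v-\Psi_hv(s)\|\le e^{Ch}\|\tilde v-v(s)\|.$$
Thus $\Psi_{t/n}^nv(0)\to v(t)$. Taking $v(0)=P_FS^\varepsilon w$ and $\varepsilon\to0$ proves (c). ∎

**Theorem 4.5 (Sustained flows).** *Let $d=1$ and $\alpha<1$, or let $d\ge2$ and $\alpha>d$. For every $\nu>0$ there are a bounded rough input, a solution of (2.1), and a mode $p$ with $p_1=\alpha$, such that*
$$\limsup_{t\to\infty}|\omega_p(t)|>0.$$
*The input can instead be chosen bounded and smooth.*

For $\alpha>d$, the linearization of (2.3) at $w=0$ is exponentially stable for every bounded $z$: the zonal modes solve the heat equation, and $Q$ controls the others. So the second case is a finite-amplitude effect.

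*Proof.* *Step 1: a return criterion.* We shall find a weakly compact set $\mathcal C$ and a non-empty open set $\mathcal U\subset\mathcal C$ with two properties.

- Every $w\in\mathcal C$ satisfies $w\rightsquigarrow v$ for some $v\in\mathcal U$.
- On $\mathcal C$, the norm of the coefficients on some $O(p)$ with $p_1=\alpha$ is bounded below by a positive constant.

This is enough. For $w\in\mathcal C$, choose a control of positive duration steering it into $\mathcal U$. By (S), we may replace it by a Lipschitz control that vanishes at both ends and has a rough derivative. By (S) again, this control serves a weak neighbourhood of $w$ in $\mathcal C$. So finitely many controls serve all of $\mathcal C$.

Start from a smooth state in $\mathcal U$ and concatenate these controls. The solution is bounded and returns to $\mathcal U$ at arbitrarily large times. The input given by (2.2) is bounded and rough. Compactly supported smooth controls give a smooth input instead.

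*Step 2: $d=1$.* Put $p=(\alpha,0)$. Define $\mathcal C$ by $1\le|w_p|\le3$, with the part of $w$ outside $\pm p$ of norm at most one. Define $\mathcal U$ by the strict inequalities.

For $F=\emptyset$ all retained modes lie on the two axes. Modes on the same axis do not interact, and modes on different axes have their sum off the axes. So (4.3) is the heat equation. Run it for a positive time until $|w_p|\le2$, and restore $|w_p|=2$ by Lemma 4.4(b). The resulting state lies in $\mathcal U$.

*Step 3: an amplifying cycle for $d\ge2$.* Put $Z=w_{(0,1)}$, and for $0\le j\le d$ set
$$p^j=(\alpha,d+1+j),\qquad c_j=\alpha(1-|p^j|^{-2}).$$
Then $0<c_0<\dots<c_d$ and $p^d=p^0+\kappa$.

Take $F=O(p^j)\cup O(p^{j+1})$ with $j<d$. Every interacting triad of retained modes consists of a zonal mode and two modes of $F$. Write it as three modes with sum zero. The averaging in (4.3) cancels it if the two modes of $F$ have second coordinates of the same sign, and keeps it otherwise. For
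$$U=(w_{p^j},w_{\sigma p^j}),\qquad V=(w_{p^{j+1}},-w_{\sigma p^{j+1}})$$
we therefore obtain
$$\begin{aligned}\dot U&=-c_{j+1}\bar ZV-\nu|p^j|^2U,\\ \dot V&=c_jZU-\nu|p^{j+1}|^2V,\\ \dot Z&=(c_{j+1}-c_j)\,V\cdot\bar U-\nu Z.\end{aligned} \tag{4.4}$$
The other zonal modes solve the heat equation.

For $\nu=0$, the solution of (4.4) from $(U_0,0,Z_0)$ with $Z_0\ne0$ is
$$U=U_0\cos\theta,\qquad V=\sqrt{\frac{c_j}{c_{j+1}}}\,\frac{Z_0}{|Z_0|}U_0\sin\theta,\qquad |Z|^2=|Z_0|^2+\Big(1-\frac{c_j}{c_{j+1}}\Big)|U_0|^2\sin^2\theta.$$
Here $\arg Z$ is constant and $\dot\theta=\sqrt{c_jc_{j+1}}\,|Z|$. Thus $\theta$ reaches $\pi/2$ in finite time, and the wave passes entirely to $O(p^{j+1})$.

Let $X=|w_{p^0}|^2+|w_{\sigma p^0}|^2$ and $Y=|Z|^2$. Apply $P_{O(p^0)}$, perform these transfers for $j=0,\dots,d-1$, and return from $O(p^d)$ to $O(p^0)$ by Lemma 4.4(a). For $\nu=0$ this maps $(X,Y)$ to $(\gamma X,Y+\mu X)$, where
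$$\mu=1-\frac{c_0}{c_d}>0,\qquad \gamma=\frac{c_0\rho_{p^d}}{c_d\rho_{p^0}}=\frac{\psi(|p^d|^2)}{\psi(|p^0|^2)},\qquad \psi(x)=\frac{x-d^2}{x-1}.$$
Since $d\ge2$, the function $\psi$ is strictly increasing, so $\gamma>1$. Both the wave and the zonal mode gain amplitude.

*Step 4: closing the cycle.* For $F=O(p^0)$, equation (4.3) is the heat equation. Suppose $\gamma X>1$, and run it, with the true viscosity, for the time $\tau$ given by $e^{-2\nu|p^0|^2\tau}=(\gamma X)^{-1}$. The combined map is
$$(X,Y)\mapsto\big(1,(\gamma X)^{-s}(Y+\mu X)\big),\qquad s=|p^0|^{-2}.$$
It sends the rectangle $\mathcal B=[\gamma^{-1/2},\gamma^{1/2}]\times[y_1,y_2]$ into its interior, provided
$$0<y_1<\mu\gamma^{-(3s+1)/2},\qquad \gamma^{-s/2}(y_2+\mu\gamma^{1/2})<y_2.$$
Fix such $y_1<y_2$.

Now multiply all amplitudes by $\lambda$ and divide the transfer times by $\lambda$, keeping $\tau$. In the rescaled variables, (4.4) has viscosity $\nu/\lambda$, while the other operations are linear. The rescaled initial data form a compact set, on which the transfer times are bounded. By continuous dependence for ODEs, for large $\lambda$ the viscous cycle also ends with $\lambda^{-2}(X,Y)$ in the interior of $\mathcal B$.

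Define $\mathcal C$ by $\lambda^{-2}(X,Y)\in\mathcal B$, with the part of $w$ outside $O(p^0)\cup\{\pm(0,1)\}$ of norm at most one. Define $\mathcal U$ by the strict inequalities. During the cycle the other non-zonal modes are deleted, and the other zonal modes decay for a positive time. Lemma 4.4 therefore gives the return property of Step 1. ∎

### 4.3. The detectability criterion

Set $J=\{|k_1|/\alpha:k\in K,\ k_1\ne0\}$, with the convention $\gcd\emptyset=0$.

**Theorem 4.6 (Detecting sets).** *For every $\nu>0$, a finite set $K\ni\kappa$ is detecting if and only if $d=1$ and*
$$\gcd(J\cap n\mathbb Z)=n\qquad\text{for every integer } 1\le n<1/\alpha. \tag{4.5}$$
*In that case, let $\omega,\omega'$ have data in $\mathcal E_R$, with possibly different inputs. If the input of $\omega$ is rough and $H\omega=H\omega'$ on $[0,t]$, then*
$$\|\omega(t)-\omega'(t)\|\le C(R,\nu,\alpha)\,e^{-\nu t}. \tag{4.6}$$

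*Proof.* *Necessity.* If $d=1$, let $n$ violate (4.5). If $d\ge2$, take an integer $n>d/\alpha$ exceeding all elements of $J$. In both cases there is an integer $\ell\ge2$ such that $\ell n$ divides every element of $J\cap n\mathbb Z$.

Theorem 4.5, applied with $n\alpha$ in place of $\alpha$, gives a solution with spectrum in $n\alpha\mathbb Z\times\mathbb Z$. Its translate by $(2\pi/(\ell n\alpha),0)$ has the same input and the same output. The translation multiplies the non-decaying coefficient by $e^{2\pi i/\ell}\ne1$. So the two solutions do not approach each other.

*Sufficiency.* By (2.2) the two inputs differ by a locally Lipschitz function, so both are rough. Suppose that at some $t_0\in(0,t)$ either solution has a non-zero coefficient with $|k|<1$. Its group $\Lambda$ is then $n\alpha\mathbb Z\times\mathbb Z$ with $1\le n<1/\alpha$. By (4.5) and Theorem 4.2, the solutions coincide from $t_0$ on.

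Otherwise neither solution has such a coefficient on $[0,t]$. Let $w_>$ be the part of $w$ with $|k|>1$, and let $\lambda_*>1$ be the least value of $|k|^2$ exceeding one. Then $Q(w)$ is comparable to $\|w_>\|^2$, and (2.4) gives
$$\|w_>(s)\|\le Ce^{-\nu\lambda_*s},\qquad 0\le s\le t.$$
The only other possible modes of $w$ are $k=\pm(1,0)$. Modes of equal length do not interact, so for these
$$|\dot w_k+\nu w_k|\le C\|\omega\|\,\|w_>\|.$$
Hence $\|w(t)\|\le Ce^{-\nu t}$. The same holds for $w'$, and $z=z'$. ∎

The same proof gives (4.6) for the smooth inputs of Corollary 4.3.

**Corollary 4.7 (Noisy output).** *Let $K$ be detecting and let $f$ be bounded, rough and periodic. For all $R,\varepsilon>0$ there are $t^*,\eta>0$ with the following property. If $\omega,\omega'$ have data in $\mathcal E_R$, $\omega$ has input $f$, and $|H\omega-H\omega'|\le\eta$ on $[t-t^*,t]$ for some $t\ge t^*$, then $\|\omega(t)-\omega'(t)\|\le\varepsilon$.*

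*Proof.* All these solutions are bounded by some $R_1\ge R$. Choose $t^*$ with $C(R_1,\nu,\alpha)e^{-\nu t^*}<\varepsilon$. If no $\eta$ works, take counterexamples with $\eta\to0$ and shift their windows to $[0,t^*]$.

Along a subsequence, the initial states converge weakly and the inputs converge weakly-$*$, the first of them to a translate of $f$. By (S), the limiting solutions have equal outputs and are at distance at least $\varepsilon$ at time $t^*$. This contradicts (4.6). ∎

### 4.4. Examples

**Long tori.** Let $d=1$ and $L=1/\alpha$. For $L=4$, the set $J=\{2,3\}$ satisfies (4.5) although it omits the longest wave, while $J=\{1,2\}$ does not. For general $L>2$, the least size of a set $J$ satisfying (4.5) lies between $\log_2L$ and $C\log^3L$.

For the lower bound, the sets $J\cap n\mathbb Z$ with $1\le n<L$ are distinct and non-empty, so $2^{|J|}\ge L$.

For the upper bound, put $m=\lceil\log_2L\rceil$. Form a random integer $j$ by giving each prime $\ell<L$ an independent exponent. This exponent equals $m$ with probability $1-1/m$, and is otherwise uniform on $\{0,\dots,m-1\}$. For given $n<L$ and a prime $\ell<L$, the probability that $n\mid j$ and $\ell n\nmid j$ is at least
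$$m^{-2}(1-1/m)^{m-1}\ge1/(em^2).$$
By a union bound, more than $2em^2\ln L$ independent samples cover all pairs $(n,\ell)$ with positive probability. Such a sample satisfies (4.5), though its wave numbers are very large.

**The output of [1].** On the square torus take $d=6$ and $K=\{0,\pm1,\pm2,\pm3,\pm6\}^2$. Suppose the input is rough, and the observed coefficients at $(1,0)$ and $(1,1)$ are both non-zero at some instant. By Theorem 4.2, these two modes and $(0,6)$ determine the solution of (2.1) exactly from then on, at any viscosity.

On the other hand, by Theorem 4.6, the whole set $K$ is not detecting. So for large $R$, no estimator for (2.1) has worst-case error over $\mathcal E_R$ tending to zero. This does not contradict the theorem of [1], which concerns a Galerkin model and assumes a matrix inequality.

## 5. Conclusion

For rough complex Kolmogorov amplitudes, translation symmetry is the only obstruction to detectability from a finite set of modes containing the forced one. When $d=1$, only finitely many periodicity lattices have to be considered, and they lead to condition (4.5). When $d\ge2$, flows with arbitrarily short streamwise period can be sustained, so no finite output serves all input sizes.

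The positive results do not cover constant amplitudes or amplitudes of fixed phase. We have also not estimated the size of the inputs in Theorem 4.5 or the noise tolerance in Corollary 4.7. These questions, and the design of an efficient filter for the sparse outputs found here, remain open.

## References

1. J. Frank, T. T. Tchrakian, S. Zhuk, *Exponentially convergent data assimilation algorithm for Navier–Stokes equations*, Proc. American Control Conference, 2017; arXiv:1712.08833.
2. C. Foias, G. Prodi, *Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2*, Rend. Sem. Mat. Univ. Padova 39 (1967).
3. D. A. Jones, E. S. Titi, *Upper bounds on the number of determining modes, nodes, and volume elements for the Navier–Stokes equations*, Indiana Univ. Math. J. 42 (1993).
4. E. Olson, E. S. Titi, *Determining modes for continuous data assimilation in 2D turbulence*, J. Stat. Phys. 113 (2003).
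5. A. Azouani, E. Olson, E. S. Titi, *Continuous data assimilation using general interpolant observables*, J. Nonlinear Sci. 24 (2014).
6. S. Zhuk, M. Zayats, E. Fridman, *Detectability and global observer design for 2D Navier–Stokes equations with uncertain inputs*, Automatica 153 (2023), 111043.
7. V. R. Martinez, *On the reconstruction of unknown driving forces from low-mode observations in the 2D Navier–Stokes equations*, arXiv:2208.00541.
8. V. Kalantarov, A. Kostianko, S. Zelik, *Determining functionals and finite-dimensional reduction for dissipative PDEs revisited*, arXiv:2111.04125.
9. M. Inubushi, C. P. Caulfield, *Synchronisation in two-dimensional damped-driven Navier–Stokes turbulence: insights from data assimilation and Lyapunov analysis*, arXiv:2508.16920.
10. C. Marchioro, *An example of absence of turbulence for any Reynolds number*, Comm. Math. Phys. 105 (1986).
11. L. D. Meshalkin, Ya. G. Sinai, *Investigation of the stability of a stationary solution of a system of equations for the plane movement of an incompressible viscous liquid*, J. Appl. Math. Mech. 25 (1961).
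12. R. Hermann, A. J. Krener, *Nonlinear controllability and observability*, IEEE Trans. Automat. Control 22 (1977).
13. H. J. Sussmann, *Single-input observability of continuous-time systems*, Math. Systems Theory 12 (1979).
14. J. C. Mattingly, É. Pardoux, *Malliavin calculus for the stochastic 2D Navier–Stokes equation*, Comm. Pure Appl. Math. 59 (2006).
15. S. Kuksin, V. Nersesyan, A. Shirikyan, *Exponential mixing for a class of dissipative PDEs with bounded degenerate noise*, Geom. Funct. Anal. 30 (2020).
16. A. Agrachev, A. Sarychev, *Controllability of 2D Euler and Navier–Stokes equations by forcing 4 modes*, arXiv:math/0507365.
17. B. Misra, E. C. G. Sudarshan, *The Zeno's paradox in quantum theory*, J. Math. Phys. 18 (1977).
18. *Non-uniqueness of invariant measures for the stochastic 2D Navier–Stokes equations*, arXiv:2612.36305.
19. R. Temam, *Navier–Stokes Equations and Nonlinear Functional Analysis*, 2nd ed., SIAM, 1995.
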